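\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}_0}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sel}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\AL}{\widehat{\mathcal{A}}_{\rm L}}
\newcommand{\AI}{\widehat{\mathcal{A}}_{\rm I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Miss}{Miss}
\allowdisplaybreaks

\begin{document}
\begin{center}
{\Large\bf Optimal screening for high-dimensional\\[1mm] Gaussian process computer experiments}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{6mm}\noindent{\bf Abstract}\quad
We determine how many space-filling runs are needed to screen a simulator that is a realization of an isotropic Gaussian process in $k$ of its $p$ inputs, when $k$ grows and $p$ exceeds the run size $n$. Sure screening has a sharp threshold of order $k^{3/2}\sqrt{\log p}$, with an explicit constant. Below it every method fails, on every design that is as evenly spread as a random one. Above it a simple method succeeds without knowing the covariance function, whereas two-step linear screening needs at least of order $k^3\log p$ runs. We also find the smallest possible expected number of missed inputs. It is asymptotically $\{1-(n/n_1)^2\}_+^{1/2}$ times the number missed by linear screening, for an explicit $n_1$ of order $k^{3/2}\sqrt{\log p}$. Thus, for $n\gg k\log p$, linear screening is asymptotically optimal among all methods exactly when $n=o(n_1)$.

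\vspace{6mm}\noindent{\bf KEY WORDS:} Best linear approximation, interaction, Kriging, sharp threshold, space-filling design, sure screening.

\section{Introduction}

A study of an expensive simulator often begins with a space-filling design and a search for the inputs that affect the output. The standard model treats the simulator as a realization of a Gaussian process (Sacks et al.\ 1989). Likelihood and Bayesian screening methods for this model go back to Welch et al.\ (1992) and Linkletter et al.\ (2006); see Cai (2026) for a recent account. They are hard to use when the number of inputs $p$ exceeds the number of runs $n$.

For that case Li, Chen, and Xiong (2020) proposed to ignore the nonlinearity and apply screening methods for linear models, such as those of Fan and Lv (2008) and Xiong (2014). They proved that this retains all active inputs if their coefficients in the best linear approximation (BLA) of the simulator stay away from zero. For random designs their theorem has a fixed number of active inputs. They supported the proposal with two informal arguments: scarce data call for the simplest model, and a Gaussian process has a vanishing BLA coefficient with probability zero. They also looked for a best basis function and found that none serves every simulator. This leaves two questions. Could any method do better than linear screening on a Gaussian process simulator? How many runs does the best method need?

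Existing theory does not answer them. Limits of variable selection are known for linear and Gaussian sequence models (Wainwright 2009; Butucea et al.\ 2018). Over Sobolev classes, the worst-case sample size is exponential in the number $k$ of active inputs (Comminges and Dalalyan 2012). Jiang and Tokdar (2021) proved selection consistency of Gaussian process regression for fixed $k$. Chen, Castro, and Krause (2012) and Hellsten et al.\ (2023) screened simulators by sequential group tests, which require specially chosen runs. The closest support for the linear model concerns prediction. Kernel matrices in dimension $k$ are nearly linear when $n\asymp k$ (El Karoui 2010), and rotation invariant kernel predictors do not improve on the BLA until $n$ is about $k^2$ (Ghorbani et al.\ 2021).

We answer both questions with exact constants, for all isotropic covariance functions that are valid in every dimension. Linear screening is asymptotically optimal among all methods when $k\log p\ll n\ll k^{3/2}\sqrt{\log p}$. Its optimality ends there, well before the scale $k^2$ of prediction. An input can then be recognized from its interactions with the other active inputs taken together, although no single interaction can be estimated. All active inputs can be retained at a sharp threshold of the same order, which is the square root of what linear screening requires. The proofs rest on an expansion showing that, at these run sizes, an input enters the likelihood only through a linear term and a sum of bilinear terms.

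Section 2 describes the model. Section 3 treats linear screening and gives a lower bound for all methods. Section 4 gives a method that attains the bound, and the threshold for sure screening. Section 5 discusses the scope of the results. The proofs are in the Appendix.

\section{Best linear approximation of a Gaussian process}

Let $x_1,\ldots,x_n\in[0,1)^p$ be the design points. Put $z_{ij}=\sqrt{12}\,(x_{ij}-1/2)$ and $Z=(z_{ij})$. The design is independent of the simulator. Under \emph{simple random sampling} the $x_{ij}$ are independent and uniform, so the $z_{ij}$ have mean zero and variance one.

\begin{assumption}\label{as1}
The active set $\A$ is a uniformly distributed $k$-subset of $\{1,\ldots,p\}$. Given $\A$, the simulator $f$ is a centred Gaussian process with
\[
\operatorname{Cov}\{f(x),f(\tilde x)\}=\varphi\Big(\frac{12}{k}\sum_{j\in\A}(x_j-\tilde x_j)^2\Big),\qquad
\varphi(t)=\int e^{-\lambda t}\rho(d\lambda),
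\]
where $\rho$ is a fixed finite nonzero measure on $(0,\infty)$. The outputs are $y_i=f(x_i)+\epsilon_i$, with independent $N(0,\eta^2)$ errors and fixed $\eta\geqslant0$.
\end{assumption}

Deterministic simulators have $\eta=0$, and $\eta>0$ gives a nugget. By Schoenberg (1938), the assumption covers, up to an added constant, every nonconstant continuous isotropic covariance that is valid in all dimensions. The Gaussian, Mat\'ern, and rational quadratic families are examples. The factor $1/k$ keeps the correlation of two typical runs away from zero and one. For the Gaussian correlation it fixes the sum of the correlation parameters, the measure of total sensitivity used by Loeppky, Sacks, and Welch (2009).

The covariance enters the results through three positive numbers,
\[
a=-2\varphi'(2),\qquad b=4\varphi''(2),\qquad \sigma^2=\eta^2+\varphi(0)-\varphi(2)-a.
\]
To interpret them, consider the standardized BLA coefficients
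\begin{equation}\label{bla}
\beta_j=\sqrt{12}\int_{[0,1]^p}(x_j-1/2)f(x)\,dx,\qquad j\in\A.
\end{equation}
The law of $f$ is invariant under reflections and permutations of the active coordinates, so the $\beta_j$ are independent and identically distributed centred normal variables. Expanding $\varphi$ at $2$ gives their variance as $\{a+o(1)\}/k$. In the same way the standardized bilinear coefficients are independent with variance $\{b+o(1)\}/k^2$, and $\sigma^2$ is the limiting variance left unexplained by the BLA.

Hence no $\beta_j$ vanishes, but the smallest is only of order $k^{-3/2}$. The corresponding input is still relevant. Its bilinear terms carry a variance of about $b/k$, the same order as the linear effect of a typical active input.

A \emph{screening method} is any rule, possibly randomized, that maps the data to a set $\hA$ of at most $M$ inputs. It may depend on $k$, $\varphi$, and $\eta$. We assess it by its coverage probability $P(\A\subset\hA)$ and by $\Miss(\hA)=E|\A\setminus\hA|$. For $M=k$, coverage means exact selection.

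\begin{assumption}\label{as2}
As $k\to\infty$,
\begin{itemize}
\item[(i)] $p>n$, $\log p=k^{o(1)}$, $n/(k\log p)\to\infty$, and $k\leqslant M\leqslant p^{1-c_0}$ for a constant $c_0>0$;
\item[(ii)] $n=O(k^{3/2}\sqrt{\log p})$.
\end{itemize}
\end{assumption}

Part (ii) marks out the range in which the transitions occur. Write $L=\log\{p/(M-k+1)\}$ and
\begin{gather*}
R_n=2\sigma\Big(\frac{k^3L}{\pi an}\Big)^{1/2},\qquad
n_1=\frac{2\sigma^2}{b}k^{3/2}\sqrt L,\qquad
n_2=\frac{\sigma^2}{b}k^{3/2}\big(2\sqrt L+\sqrt{3\log k}\big).
\end{gather*}

\section{Asymptotic optimality of linear screening}

We use a two-step form of linear screening, a split-sample variant of the iterated screening of Fan and Lv (2008). Choose $n_0$ with
\[
n_0=o(n),\qquad n_0/(k\log p)\to\infty,\qquad n_0\geqslant nk^{-1/4}.
\]
Under Assumption \ref{as2} one may take $n_0=\lceil(nk\log p)^{1/2}\rceil$. When $n\geqslant k^{1+c}$ for some $c>0$, one may take $n_0=\lceil n/\log n\rceil$, which does not involve $k$.

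\medskip\noindent\emph{Step 1.} Let $\tilde y$ be the vector of the first $n_0$ outputs minus their mean $\bar y$. Put
\[
\tilde\beta_j=\frac1{n_0}\sum_{i\leqslant n_0}z_{ij}\tilde y_i,\qquad
\Sel=\big\{j:\ n_0|\tilde\beta_j|>\sqrt{6\log p}\,\|\tilde y\|\big\}.
\]
\emph{Step 2.} On the remaining runs compute
\[
r_i=y_i-\bar y-\sum_{l\in\Sel}\tilde\beta_lz_{il},\qquad
U_j=\frac1{\|r\|}\sum_{i>n_0}z_{ij}r_i .
\]
Let $\AL$ consist of $\Sel$ and the $M-|\Sel|$ other inputs with the largest $U_j^2$. If $|\Sel|>M$, keep any $M$ elements of $\Sel$. Ratios $0/0$ are read as zero.

\begin{theorem}\label{t1}
Suppose that Assumption \ref{as1} holds and the design is a simple random sample.
\begin{itemize}
\item[(a)] Under Assumption \ref{as2}, if $M\geqslant2k$, then $\Miss(\AL)=\{1+o(1)\}R_n$.
\item[(b)] Under Assumption \ref{as2}(i), if $n=o(k^3\log p)$, then $P(\A\subset\AL)\to0$.
\end{itemize}
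\end{theorem}

The experimenter may change the design as well as the method, so we prove the lower bounds for a class of designs. Let $\Delta_{4,n}$ be the largest $L_\infty$ discrepancy of a four-dimensional projection of the design, a criterion of the kind used by Li, Chen, and Xiong (2020). Let $\Gamma_n$ be the largest absolute entry of $p^{-1}ZZ\T-I$. A small $\Gamma_n$ means that the runs are nearly equidistant from each other and from the centre of the cube.

\begin{definition}
A sequence of designs is \emph{regular} if, for some constant $C_0$, $\max(\Delta_{4,n},\Gamma_n)\leqslant C_0\sqrt{(\log p)/n}$ with probability tending to one.
\end{definition}

Regular designs may be deterministic. When $p>n$, simple random samples and random Latin hypercube samples are regular. For $\Gamma_n$ this follows from Hoeffding's inequality. For $\Delta_{4,n}$ it follows from a union bound and the exponential tail bounds of Kiefer and Wolfowitz (1958) and Gnewuch and Hebbinghaus (2021), respectively.

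\begin{theorem}\label{t2}
Suppose that Assumptions \ref{as1} and \ref{as2} hold and $M\geqslant2k$. For every regular design and every screening method,
\[
\Miss(\hA)\geqslant R_n\Big[\big\{1-(n/n_1)^2\big\}_+^{1/2}-o(1)\Big].
\]
\end{theorem}

For $n=o(n_1)$ this matches Theorem \ref{t1}(a). In that range even the Bayes rule, which knows the covariance and evaluates the Kriging likelihood of every $k$-subset, misses asymptotically as many inputs as linear screening.

\section{Use of interactions}

Let $\Omega_{ii'}=\sum_{l\in\Sel}z_{il}z_{i'l}$ for distinct $i,i'>n_0$, and let $\Omega_{ii}=0$. Define
\[
T_j=\frac{\sum_{i,i'}\Omega_{ii'}\,r_ir_{i'}\,z_{ij}z_{i'j}}{\big(2\sum_{i,i'}\Omega_{ii'}^2\,r_i^2r_{i'}^2\big)^{1/2}} .
\]
This is a centred and scaled sum, over $l\in\Sel$, of the squared sample interactions of $j$ with $l$. The idea of pooling the interactions of one variable is that of the marginal epistasis test of Crawford et al.\ (2017), and is related to the kernel score test of Maity and Lin (2011).

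Let $\AI$ be defined like $\AL$, with $U_j^2+T_j^2$ in place of $U_j^2$. It uses neither $\varphi$ nor $\eta$, and takes $O\{np(1+|\Sel|)\}$ operations.

\begin{theorem}\label{t3}
Suppose that Assumptions \ref{as1} and \ref{as2} hold and $M\geqslant2k$. Under simple random sampling,
\[
\Miss(\AI)=R_n\Big[\big\{1-(n/n_1)^2\big\}_+^{1/2}+o(1)\Big].
\]
\end{theorem}

So the bound of Theorem \ref{t2} is attained, and linear screening is asymptotically optimal if and only if $n=o(n_1)$. The next theorem locates the run size at which no active input is missed.

\begin{theorem}\label{t4}
Suppose that Assumptions \ref{as1} and \ref{as2} hold, and fix $\varepsilon\in(0,1)$.
\begin{itemize}
\item[(a)] If $n\leqslant(1-\varepsilon)n_2$, then $P(\A\subset\hA)\to0$ for every regular design and every screening method.
\item[(b)] If $n\geqslant(1+\varepsilon)n_2$, then $P(\A\subset\AI)\to1$ under simple random sampling.
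\end{itemize}
\end{theorem}

For example, take a deterministic simulator with correlation $\exp\{-\theta\sum_{j\in\A}(x_j-\tilde x_j)^2\}$, where $k\theta=6\nu$ is fixed. The threshold for exact selection is
\[
n_2=\frac{e^{\nu}-1-\nu}{\nu^2}\;k^{3/2}\big(2\sqrt{\log p}+\sqrt{3\log k}\big).
\]

The formulas can be understood through the two quantities
\begin{equation}\label{smu}
s=\frac{an}{\sigma^2k},\qquad \mu=\frac{bn}{\sqrt2\,\sigma^2k^{3/2}} .
\end{equation}
For an inactive input, $(U_j,T_j)$ is nearly standard normal, so an input is retained when this point lies outside a disc of radius about $\sqrt{2L}$. For an active input, $U_j$ is spread over a long interval of length of order $\sqrt s$, while $T_j$ is near $\mu$. The input is missed when $U_j$ falls on the chord of the disc at height $\mu$, which has length $2(2L-\mu^2)_+^{1/2}$. This explains Theorem \ref{t3}. Near $n_1$, about $k/\sqrt s=k^{3/4+o(1)}$ active inputs show no linear effect. The smallest $T_j$ among them is about $\mu-\{(3/2)\log k\}^{1/2}$, and this equals $\sqrt{2L}$ at $n=n_2$.

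\section{Discussion}

The results make precise the advice to use a linear model when runs are scarce, and they show where it stops being optimal. They also show that, for large $k$, no fixed number of space-filling runs per active input suffices for sure screening.

Some condition on the design is needed in the lower bounds. Suppose that $\eta=0$, and that each run is obtained from one base run by redrawing each coordinate with probability $1/k$. Almost surely, the output is unchanged exactly when no active input is redrawn. Then $O(k\log p)$ runs clear all inactive inputs, as in classical group screening (Watson 1961). By Theorem \ref{t4}, regular designs therefore cost an extra factor of order at least $(k/\log p)^{1/2}$ when screening is the only aim.

The results are asymptotic and average over the simulator. They do not cover unequal correlation lengths among the active inputs. Theorem \ref{t1} concerns the two-step method and not exact best subset regression, although the lower bounds apply to both.

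\section*{Appendix}
\setcounter{equation}{0}\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Notation and standard facts}

The letters $c,C$ denote positive constants. We write $u\lesssim v$ if $|u|\leqslant(\log p)^Cv$ for large $k$, so $u\lesssim k^{-c}$ implies $u\to0$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(p^{-2})$. Terms $o(\cdot)$ and $O(\cdot)$ have nonrandom bounds that are uniform over inputs. Assumptions \ref{as1} and \ref{as2} are in force, except that the proof of Theorem \ref{t1}(b) does not use Assumption \ref{as2}(ii). They give
\[
n\lesssim k^{3/2},\quad s\lesssim k^{1/2},\quad L\asymp\log p,\quad L/s\to0,\quad \mu^2=2L(n/n_1)^2=O(L),
\]
and $R_n=2k\sqrt{2L}/\sqrt{2\pi s}$.

We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for entrywise products and powers, and $D_v$ for the diagonal matrix of a vector $v$. The $j$th column of $Z$ is $z_j$, and $Z_{\mathcal A}$ collects the columns in $\mathcal A$. The $N(0,\Sigma)$ density is $q_\Sigma$, and $\zeta$ is a standard normal vector. The $L_\infty$ discrepancy of a point set is the supremum distance between its empirical distribution function and the uniform one.

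We use the Koksma--Hlawka inequality, Hoeffding's (1963) inequality with and without replacement, and the following facts.

\begin{itemize}
\item[(F1)] For a fixed matrix $B$, $|\zeta\T B\zeta-\tr B|\leqslant C\|B\|_F\log p$ w.o.p.\ (Rudelson and Vershynin 2013). So, w.o.p., the squared norm of a $N(0,\Sigma)$ vector is within $C\|\Sigma\|_F\log p$ of $\tr\Sigma$, and is at most $C\tr\Sigma\,\log p$.

\item[(F2)] Let $V$ have $n'$ independent isotropic rows of dimension at most $k+1$ and bounded sub-Gaussian norm. If $n'/k\to\infty$, then $\|V\T V/n'-I\|=o(1)$ w.o.p.\ (Vershynin 2012, Theorem 5.39).

\item[(F3)] Let $K$ be positive definite and let $W=K^{-1/2}(K-\Sigma)K^{-1/2}$ satisfy $\|W\|\leqslant1/4$. Put $H=(I-W)^{-1}-I$ and $y=K^{1/2}\zeta$. Expanding $\log\det(I+H)$ gives
\[
\log\frac{q_K(y)}{q_\Sigma(y)}=\tfrac12(\zeta\T H\zeta-\tr H)+\tfrac14\|H\|_F^2\{1+O(\|H\|)\}.
\]

\item[(F4)] Suppose that $Y\in\mathbb R^d$, $d\leqslant2$, satisfies $\log Ee^{u\T Y}=\|u\|^2/2+o(1)$ uniformly for $\|u\|\leqslant\log p$. Let $\kappa=P\{|N(0,1)|<1\}$. Then, uniformly for $\|u\|=O(\sqrt L)$,
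\[
E\big[e^{u\T Y-\|u\|^2/2}\,1\{\|Y-u\|_\infty<1\}\big]\to\kappa^d .
\]
Indeed, under the law tilted by $e^{u\T Y}$, the moment generating function of $Y-u$ converges to the standard normal one.
\end{itemize}

Put $G=Z_{\A}Z_{\A}\T/k$ and $h_i=G_{ii}-1$. Given the design and $\A$, the covariance matrix of $y$ is
\[
K=\big\{\varphi(2+h_i+h_{i'}-2G_{ii'})\big\}_{i,i'}+\eta^2I .
\]
For $j\in\A$ write $\B=\A\setminus\{j\}$, and define $K_{-j}$ in the same way from $G_{-j}=Z_{\B}Z_{\B}\T/k$. Under simple random sampling, and for any fixed design obeying the regularity bounds, Hoeffding's inequality shows that w.o.p.
\begin{equation}\label{gram}
\max_{i,i'}|(G-I)_{ii'}|\leqslant C_1\sqrt{(\log p)/k}.
\end{equation}
Every $G_{-j}$ then satisfies \eqref{gram} with constant $2C_1$. In the lower bounds we condition on the design and assume that it obeys the regularity bounds.

\subsection{Lemmas}

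\begin{lemma}\label{l1}
Suppose that \eqref{gram} holds and $k\leqslant n\lesssim k^{3/2}$. Then
\begin{itemize}
\item[(a)] $K=\varphi(2)\one\one\T+\varphi'(2)(h\one\T+\one h\T)+aG+\sigma^2I+\Xi$, where $\|\Xi\|_F\lesssim n/k$;
\item[(b)] $K\succeq cI$ and $\|K^{-1/2}GK^{-1/2}\|\lesssim1$;
\item[(c)] $\|K^{-1}-\sigma^{-2}I\|_F+\|K^{-1/2}-\sigma^{-1}I\|_F\leqslant C(\sqrt k+\|\Xi\|_F)\lesssim\sqrt k$.
\end{itemize}
The same holds for $K_{-j}$ whenever $G_{-j}$ satisfies \eqref{gram} with some constant.
\end{lemma}

\begin{proof}
The diagonal of $\Xi$ is zero by the definitions of $a$ and $\sigma^2$. Its other entries are $\lesssim1/k$ by Taylor's theorem. This gives (a).

For (b), define positive semidefinite matrices $N_d$ and vectors $v_d$ by
\[
(N_d)_{ii'}=\int\lambda^de^{-\lambda(2+h_i+h_{i'})}\rho(d\lambda),\qquad
(v_d)_i=\int\lambda^de^{-\lambda(2+h_i)}\rho(d\lambda).
\]
Expanding $\exp(2\lambda G_{ii'})$ gives
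\begin{equation}\label{series}
K=\eta^2I+\sum_{d\geqslant0}\frac{2^d}{d!}\,G^{\circ d}\circ N_d .
\end{equation}
The series converges absolutely because $2|G_{ii'}|\leqslant2+h_i+h_{i'}$. Each term is positive semidefinite by the Schur product theorem. The term $d=4$ has diagonal entries bounded below and other entries $\lesssim k^{-2}$. Since $n/k^2\lesssim k^{-1/2}$, Gershgorin's theorem gives $K\succeq cI$.

The Cauchy--Schwarz inequality in $\rho$ gives $v_1v_1\T\preceq CN_1$. The term $d=1$ therefore yields $D_{v_1}GD_{v_1}\preceq CK$. Also $\|v_1-(a/2)\one\|_\infty\lesssim k^{-1/2}$ and $\|G\|\leqslant\|G\|_F\lesssim n/\sqrt k\lesssim k$. Hence, for every vector $x$,
\[
(a/2)\|G^{1/2}x\|\leqslant\|G^{1/2}D_{v_1}x\|+\|G\|^{1/2}\|v_1-(a/2)\one\|_\infty\|x\|\lesssim\|K^{1/2}x\|.
\]

For (c), all but $k+2$ eigenvalues of $K-\Xi$ equal $\sigma^2$. Apply the Hoffman--Wielandt inequality, and note that $t^{-1}$ and $t^{-1/2}$ are bounded and Lipschitz on $[c,\infty)$. The proof for $K_{-j}$ is the same.
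\end{proof}

The next lemma isolates the contribution of one input. Put
\[
Q_j=\frac b{k^2}\sum_{l\in\B}(z_j\circ z_l)(z_j\circ z_l)\T=\frac bkD_{z_j}G_{-j}D_{z_j}.
\]

\begin{lemma}\label{l2}
If \eqref{gram} holds, then for every $j\in\A$,
\[
K=K_{-j}+\frac akz_jz_j\T+Q_j+\Xi_j,\qquad \|K^{-1/2}\Xi_jK^{-1/2}\|_F\lesssim k^{-1/4}.
\]
\end{lemma}

\begin{proof}
Write $z=z_j$, $D=D_z$, and $F=\varphi'(2)\one\one\T+\varphi''(2)(h\one\T+\one h\T-2G)$. Taylor's theorem gives
\[
(K-K_{-j})_{ii'}-k^{-1}F_{ii'}(z_{ij}-z_{i'j})^2\lesssim k^{-2},
\]
where both terms vanish on the diagonal. Also $(b/k)DGD-Q_j$ has entries $O(k^{-2})$. Thus, apart from a matrix of Frobenius norm $\lesssim n/k^2\lesssim k^{-1/2}$, the remainder $\Xi_j$ equals
\[
\frac1k(D^2F+FD^2)-\frac{2\varphi''(2)}k(Dhz\T+zh\T D).
\]
The norms of $D$ and $K^{-1/2}$ are bounded, and $\sqrt n/k\lesssim k^{-1/4}$. So it suffices to show
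\begin{equation}\label{two}
\|h\|\,\|K^{-1/2}z\|\lesssim\sqrt n,\qquad \|FK^{-1/2}\|_F\lesssim\sqrt n .
\end{equation}
The first bound follows from $\|h\|\lesssim\sqrt{n/k}$, $zz\T\preceq kG$, and Lemma \ref{l1}(b).

For the second, the Cauchy--Schwarz inequality and \eqref{series} give $v_dv_d\T\preceq CN_0\preceq CK$ for $d=0,1$. Hence $\|K^{-1/2}v_d\|\leqslant C$. Moreover $\|v_0-\varphi(2)\one\|\lesssim\sqrt{n/k}$ and $\|v_1+\varphi'(2)\one+\varphi''(2)h\|\lesssim\sqrt n/k$. It follows that
\[
\|K^{-1/2}\one\|\lesssim\sqrt{n/k},\qquad \|K^{-1/2}\{\varphi'(2)\one+\varphi''(2)h\}\|\leqslant C.
\]
By Lemma \ref{l1}(b), $\|GK^{-1/2}\|_F\lesssim(\tr G)^{1/2}\leqslant C\sqrt n$. Now write
\[
F=\one\{\varphi'(2)\one+\varphi''(2)h\}\T+\varphi''(2)h\one\T-2\varphi''(2)G.
\]
The three terms contribute $\lesssim\sqrt n$, $n/k$, and $\sqrt n$ to $\|FK^{-1/2}\|_F$. This proves \eqref{two}.
\end{proof}

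Let $\Lambda_j=q_K(y)/q_{K_{-j}}(y)$ if \eqref{gram} holds, and $\Lambda_j=\infty$ otherwise.

\begin{lemma}\label{l3}
Let the design be regular.
\begin{itemize}
\item[(a)] For distinct $j,j'\in\A$ and every orthogonal projection $\Pi_0$ of rank $d$,
\[
\|Q_j\|_F^2=\{2+o(1)\}\sigma^4\mu^2,\quad \tr(Q_jQ_{j'})\lesssim k^{-1/2},\quad
\|Q_j\Pi_0\|_F\lesssim\sqrt{d/k}+k^{-1/4}.
\]
In particular $\|Q_j\|\lesssim k^{-1/4}$.
\item[(b)] There is a set of \emph{good} active inputs, of expected size $\{1-o(1)\}k$, and there are unit vectors $e_j$, all determined by $\A$ and the design, with the following properties. Put $\zeta=K^{-1/2}y$. Given $\A$, each good $j$ satisfies, w.o.p.,
\begin{equation}\label{lr}
\log\Lambda_j=-\frac{\log s}2+\frac{1+o(1)}2\,s\,(e_j\T\zeta)^2+\frac{\mu^2}2+\frac{\zeta\T Q_j\zeta-\tr Q_j}{2\sigma^2}+o(L).
\end{equation}
For fixed $\delta>0$ and good $j$, the number of good $j'$ with $|e_j\T e_{j'}|>\delta$ is $\lesssim1$.
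\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $j\neq l$ and $j'\neq l'$. By the Koksma--Hlawka inequality,
\[
(z_j\circ z_l)\T(z_{j'}\circ z_{l'})=n\,1\big[\{j,l\}=\{j',l'\}\big]+O(\sqrt{n\log p}).
\]
Squaring and summing gives $\|Q_j\|_F^2=\{1+o(1)\}b^2n^2/k^3$, because $k\log p=o(n)$. It also gives $\tr(Q_jQ_{j'})\leqslant Ck^{-4}(n^2+k^2n\log p)$. The nonzero eigenvalues of $Q_j$ are those of $bk^{-2}(nI_{k-1}+B)$ for a symmetric $B$ with $\|B\|_F\leqslant Ck\sqrt{n\log p}$. So the $d$ largest have Euclidean norm at most $bk^{-2}(n\sqrt d+\|B\|_F)$, which proves the last bound.

(b) Let $j$ be uniform in $\A$. Given $\B$, it is uniform outside $\B$. Suppose that $G_{-j}$ satisfies \eqref{gram} with constant $2C_1$, and put $B=K_{-j}^{-1}-\sigma^{-2}I$ and $|B|=(B^2)^{1/2}$. Regularity gives $\|ZZ\T/p\|_F\leqslant C\sqrt{n\log p}$. By Lemma \ref{l1},
\[
E\big(|z_j\T Bz_j|\mid\B\big)\leqslant2\tr(|B|\,ZZ\T/p)\leqslant C\|B\|_F\sqrt{n\log p}=o(n).
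\]
Since $\|z_j\|^2=\{1+o(1)\}n$, with probability tending to one we have
\begin{equation}\label{good1}
s_j:=(a/k)\,z_j\T K_{-j}^{-1}z_j=\{1+o(1)\}s .
\end{equation}

Next assume \eqref{gram} and put $R=K^{-1/2}-\sigma^{-1}I$. Then $\|R\|\leqslant C$ and $\|R\|_F^2\lesssim k$. Separating the diagonal of $G^{\circ2}$ gives $\tr(R^2G^{\circ2})\lesssim k+\sqrt k\,(n/k)\lesssim k$. As $\sum_{j\in\A}Q_j\preceq bG^{\circ2}$,
\[
\frac1k\sum_{j\in\A}\|RQ_j\|_F^2\leqslant\frac bk\max_j\|Q_j\|\,\tr(R^2G^{\circ2})\lesssim k^{-1/4}.
\]
Hence all but $o(k)$ active inputs satisfy
\begin{equation}\label{good2}
\|K^{-1/2}Q_jK^{-1/2}-\sigma^{-2}Q_j\|_F\leqslant k^{-1/10}.
\end{equation}
Call $j$ good if \eqref{gram}, \eqref{good1}, and \eqref{good2} hold.

For good $j$ apply (F3) with $\Sigma=K_{-j}+(a/k)z_jz_j\T$. By Lemma \ref{l2} and part (a), $\|W\|\lesssim k^{-1/4}$ and $\|W\|_F\lesssim1$. Hence $\|H\|=o(1)$ and $\|H-\sigma^{-2}Q_j\|_F\leqslant2k^{-1/10}$. By (F1), $\log(q_K/q_\Sigma)$ equals the last three terms of \eqref{lr} w.o.p.

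The Sherman--Morrison formula gives
\[
\log\frac{q_\Sigma(y)}{q_{K_{-j}}(y)}=-\frac12\log(1+s_j)+\frac12\Big\{\frac{\sqrt{a/k}\;z_j\T K_{-j}^{-1}y}{\sqrt{1+s_j}}\Big\}^2 .
\]
The expression in braces has variance $s_j$ under $N(0,\Sigma)$, and hence variance $\{1+o(1)\}s$ under $N(0,K)$. It is a multiple of $e_j\T\zeta$, where $e_j$ is the unit vector in the direction of $K^{1/2}\Sigma^{-1}z_j=(I+H)K^{-1/2}z_j$. This proves \eqref{lr}.

Finally let $\tilde e_j=\sqrt{a/k}\,K^{-1/2}z_j$. Then $\|\tilde e_j\|^2=\{1+o(1)\}s_j/(1+s_j)\to1$, so $\|e_j-\tilde e_j\|=o(1)$. The matrix $\sum_{j\in\A}\tilde e_j\tilde e_j\T=aK^{-1/2}GK^{-1/2}$ has norm $\lesssim1$, and the last claim follows.
\end{proof}

\begin{lemma}\label{l4}
Let $j$ be uniform in $\A$. For every design, every screening method, and every $\ell>0$,
\[
P(j\in\hA,\ \Lambda_j\leqslant\ell)\leqslant2\ell M/p,\qquad
P(\A\subset\hA,\ \Lambda_j\leqslant\ell)\leqslant2\ell e^{-L}.
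\]
\end{lemma}

\begin{proof}
Let $P_0$ be the law under which $y$ is drawn from $N(0,K_{-j})$ instead of $N(0,K)$. On $\{\Lambda_j\leqslant\ell\}$ we have $dP\leqslant\ell\,dP_0$. Under $P_0$, given $\B$ and $\hA$, the index $j$ is uniform on the $p-k+1\geqslant p/2$ inputs outside $\B$. At most $M$ of these lie in $\hA$, and at most $M-k+1$ do if $\B\subset\hA$.
\end{proof}

The remaining lemmas assume simple random sampling and are conditional on $\A$. For a vector $v$ indexed by the runs $i>n_0$, put $N(v)=\sqrt2\,\|D_v\Omega D_v\|_F$. A standardized uniform variable $z$ satisfies
\begin{equation}\label{mgf}
Ee^{tz}=\frac{\sinh(\sqrt3t)}{\sqrt3t}\leqslant e^{t^2/2},\qquad \log Ee^{tz}=t^2/2+O(t^4).
\end{equation}

\begin{lemma}\label{l5}
There is an event $\G$ with $P(\G^c)=O(k^{-3/4})$, determined by $y$, $Z_{\A}$, and the first $n_0$ rows of $Z$, on which
\begin{itemize}
\item[(a)] $\Sel\subset\A$, $|\A\setminus\Sel|=o(k)$, and $\|\tilde y\|^2\asymp n_0$;
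\item[(b)] $\|r\|^2=\{1+o(1)\}n\sigma^2$ and $\|r\|_\infty\lesssim1$;
\item[(c)] $\|\Omega\|\leqslant Cn$, and $N(v)^2=\{2+o(1)\}k\|v\|^4$ for all $v$ with $\|v\|^2\geqslant n\sigma^2/2$ and $\|v\|_\infty\leqslant k^{1/100}$.
\end{itemize}
\end{lemma}

\begin{proof}
All statements below hold w.o.p., except the bound on $\Theta$ at the end. The inactive columns are independent of $y$, so \eqref{mgf} and a union bound give $\Sel\subset\A$.

Let $y=\hat\beta_0\one+Z_{\A}\hat\beta+\hat e$ be the least squares fit on all runs, and let $\Pi$ be the residual projection. Given the design, Lemma \ref{l1}(a) shows that $\hat e$ has covariance $\sigma^2\Pi+\Pi\Xi\Pi$. Since $\|\Xi\|_F=o(\sqrt n)$, (F1) gives
\begin{equation}\label{rss}
\|\hat e\|^2=\{1+o(1)\}n\sigma^2 .
\end{equation}
Let $\hat e_0$ and $V_0$ be the first $n_0$ rows of $\hat e$ and $(\one,Z_{\A})$. We have $\|\Xi\|_F=o(\sqrt{n_0})$ as well, so $\|\hat e_0\|^2=O(n_0)$. By (F2), the covariance of $V_0\T\hat e_0$ has trace at most $Cn_0(k+\sqrt k\|\Xi\|_F)$. This is $o(n_0^2/\log p)$ by the choice of $n_0$. Hence $\|V_0\T\hat e_0\|=o(n_0)$.

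Write $\hat\beta=Vy$, where $V\one=0$, $VZ_{\A}=I$, and $\|V\|^2\leqslant2/n$. The covariance of $\sqrt k\hat\beta$ is $\Sigma=aI+kV(\sigma^2I+\Xi)V\T$, so
\[
\|\Sigma^{1/2}-\sqrt aI\|_F\leqslant a^{-1/2}\|\Sigma-aI\|_F=o(\sqrt k/\log p).
\]
By (F1), $\|\sqrt k\hat\beta-\sqrt a\,\omega\|=o(\sqrt k)$ for a standard normal $\omega\in\mathbb R^k$. In particular $\|\hat\beta\|^2\to a$. Now (F2) gives $|\bar y-\hat\beta_0|+\|\tilde\beta_{\A}-\hat\beta\|=o(1)$ and $\|\tilde y\|^2=O(n_0)$. It also gives $\|\tilde y\|^2\geqslant n_0\|\tilde\beta_{\A}\|^2/2\geqslant cn_0$.

Step 1 therefore thresholds $\sqrt k|\tilde\beta_j|$ at a level $O\{(k\log p/n_0)^{1/2}\}=o(1)$. For each fixed $\delta>0$, at most $\delta k$ coordinates of $\omega$ lie in $[-\delta,\delta]$. Hence $|\A\setminus\Sel|=o(k)$ and $\|\tilde\beta_{\A\setminus\Sel}\|=o(1)$. This proves (a).

By (F2), $r$ differs from the last $n-n_0$ coordinates of $\hat e$ by a vector of norm $o(\sqrt n)$. Also $\|y\|_\infty\lesssim1$. The rows $i>n_0$ of $Z$ are independent of Step 1, so $\sum_{l\in\Sel}\tilde\beta_lz_{il}\lesssim1$ for all these rows. This proves (b).

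For (c), condition on Step 1. The bound on $\|\Omega\|$ follows from (F2). For $i\neq i'$ write
\[
\Omega_{ii'}^2=\sum_{l\in\Sel}z_{il}^2z_{i'l}^2+\Theta_{ii'},\qquad
\Theta_{ii'}=2\sum_{l<l';\ l,l'\in\Sel}z_{il}z_{il'}z_{i'l}z_{i'l'},
\]
and put $\Theta_{ii}=0$. The first sum is $\{1+o(1)\}k$ uniformly, by Hoeffding's inequality. In the expansion of $E\tr\Theta^4$, a closed walk on four distinct runs contributes $16\binom{|\Sel|}2$. Each of the at most $2n^3$ other nonzero walks contributes at most $E\Theta_{ii'}^4\leqslant Ck^4$. By Markov's inequality, $\|\Theta\|\leqslant nk^{15/16}$ except with probability $O(k^{-3/4})$. In that case
\[
|(v^{\circ2})\T\Theta v^{\circ2}|\leqslant nk^{15/16+1/50}\|v\|^2=o(k\|v\|^4),
\]
and (c) follows because $\sum_iv_i^4=o(\|v\|^4)$.
\end{proof}

\begin{lemma}\label{l6}
Let $z$ have independent standardized uniform entries. Let $v$ and $\Omega$ be fixed, and put $U=z\T v/\|v\|$ and $T=z\T D_v\Omega D_vz/N(v)$.
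\begin{itemize}
\item[(a)] Suppose that $v$ satisfies the bounds on $r$ in Lemma \ref{l5}(b) and $\Omega$ satisfies Lemma \ref{l5}(c). For fixed $\delta>0$ and $0\leqslant x\leqslant\log p$, we have $P(U^2+T^2\geqslant x^2)\leqslant C_\delta e^{-(1-\delta)x^2/2}$.
\item[(b)] If $\|v\|_\infty\lesssim k^{-1/2}\|v\|$ and $0\leqslant x=O(\sqrt L)$, then $P(U>x)\geqslant e^{-x^2/2-o(L)}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The matrix $B=D_v\Omega D_v/N(v)$ has zero diagonal, $\|B\|_F^2=1/2$, and $\|B\|\lesssim k^{-1/2}$. Thus $u_1U+u_2T$ is affine in each coordinate of $z$. By \eqref{mgf}, replacing the coordinates one at a time by standard normal variables can only increase $Ee^{u_1U+u_2T}$. For $\|u\|\leqslant\log p$ the Gaussian value is
\[
\det(I-2u_2B)^{-1/2}\exp\Big\{\frac{u_1^2\,v\T(I-2u_2B)^{-1}v}{2\|v\|^2}\Big\}=e^{\|u\|^2/2+o(1)} .
\]
So the component of $(U,T)$ in any direction is at least $x$ with probability at most $2e^{-x^2/2}$. Take a union bound over a finite net of directions.

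(b) By \eqref{mgf}, $U$ satisfies the hypothesis of (F4). Apply it with $u=x+1$.
\end{proof}

Fix $j\in\A$. Let $P^*$ be the law under which the design is unchanged and
\[
y=\xi+z_j\circ w,\qquad w=\beta^*\one+Z_{\B}\gamma .
\]
Here, given the design, $\xi\sim N(0,K_{-j})$, $\beta^*\sim N(0,a/k)$, and $\gamma\sim N(0,bk^{-2}I)$ are independent. Put $u^*=\sqrt n\beta^*/\sigma$, which is $N(0,s)$.

Let $z$ be the part of $z_j$ in the runs $i>n_0$. Let $\mathcal F$ be generated by $\xi$, $\beta^*$, $\gamma$, and all design entries other than $z$. Under $P^*$, Step 1 is $\mathcal F$-measurable and $z$ is independent of $\mathcal F$. On $\{j\notin\Sel\}$, the matrix $\Omega$ and the vector $r^0=r-z\circ w$ are $\mathcal F$-measurable, where $w$ is restricted to $i>n_0$. Let $(U^0,T^0)$ be the pair of Lemma \ref{l6} with $v=r^0$.

\begin{lemma}\label{l7}
(a) For every event $\mathcal E$ determined by $(Z,y)$, $P(\mathcal E)=\{1+o(1)\}P^*(\mathcal E)+O(p^{-2})$.

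(b) On $\G\cap\{j\notin\Sel\}$, outside an event of $P^*$-probability $O(p^{-2})$, the vector $r^0$ satisfies the bounds of Lemma \ref{l5}(b) and
\[
U_j=\{1+o(1)\}(u^*+U^0)+o(1+|u^*|),\qquad T_j=\{1+o(1)\}(\mu+T^0)+o(1+\mu).
\]
\end{lemma}

\begin{proof}
(a) Under $P^*$ the covariance of $y$ is $K-\Xi_j$. By Lemma \ref{l2}, (F3), and (F1), the log density ratio is $o(1)$ w.o.p.\ under either law.

(b) Restrict all vectors and matrices to the runs $i>n_0$. Hoeffding's inequality, Gaussian tail bounds, and (F2) give, w.o.p.,
\begin{gather*}
|\beta^*|+\|w\|_\infty\lesssim k^{-1/2},\qquad \|Z_{\B}\T z^{\circ2}\|\lesssim\sqrt{nk},\qquad \gamma\T Z_{\B}\T z^{\circ2}\lesssim\sqrt{n/k},\\
\|z\|^2=\{1+o(1)\}n,\qquad \|Z_{\B}\T D_z^2Z_{\B}-nI\|=o(n),\\
\|\gamma\|^2=\{1+o(1)\}b/k,\qquad \textstyle\sum_l\gamma_l^4=O(k^{-3}).
\end{gather*}
The bound on $w$ transfers Lemma \ref{l5}(b) to $r^0$. Hence $\|r\|$ and $\|r^0\|$ are both $\{1+o(1)\}\sigma\sqrt n$, and $N(r)$ and $N(r^0)$ are both $\{1+o(1)\}\sqrt{2k}\,n\sigma^2$.

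Put $g=z^{\circ2}\circ w$, so that $z\circ r=z\circ r^0+g$. We have $\one\T g=\{1+o(1)\}n\beta^*+o(\sqrt n)$, which gives the formula for $U_j$. The numerator of $T_j$ is
\[
N(r^0)T^0+2(z\circ r^0)\T\Omega g+g\T\Omega g .
\]
The vector $g$ does not depend on the signs of the entries of $z$. Hoeffding's inequality for these signs shows that the middle term is $\lesssim\|\Omega g\|\lesssim n^{3/2}k^{-1/2}$ w.o.p. This is $o\{N(r)\}$. The last term differs from $\|Z_{\Sel}\T g\|^2$ by at most $3k\|g\|^2\lesssim n$, which is also $o\{N(r)\}$.

Since $|\B\setminus\Sel|=o(k)$, the bounds on $\gamma$ give $\|\gamma_{\Sel}\|^2=\{1+o(1)\}b/k$. In the decomposition
\[
Z_{\Sel}\T g=Z_{\Sel}\T D_z^2Z_{\B}\gamma+\beta^*Z_{\Sel}\T z^{\circ2},
\]
the first vector therefore has norm $\{1+o(1)\}n\sqrt{b/k}$, and the second has norm $\lesssim\sqrt n$. By \eqref{smu}, $\|Z_{\Sel}\T g\|^2/N(r)=\{1+o(1)\}\mu+o(1)$.
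\end{proof}

\begin{lemma}\label{l8}
Fix $\delta\in(0,1/2)$, and let $\psi(x)=\min\{1,C_\delta'e^{-(1-\delta)x_+^2/2}\}$ for a large constant $C_\delta'$. There is an event $\mathcal H$ with $P(\mathcal H^c)=o(1)$, and $P(\mathcal H^c)=O(k^{-3/4})$ if $M\geqslant2k$, such that
\begin{equation}\label{upper}
E\big(|\A\setminus\AI|\,1_{\mathcal H}\big)\leqslant\frac{\{1+o(1)\}k}{\sqrt{2\pi s}}\int_{\mathbb R}\psi\Big(\sqrt{u^2+\mu^2}-(1+2\delta)\sqrt{2L}\Big)du+o(1).
\end{equation}
The integral is at most $2\{2(1+3\delta)^2L-\mu^2\}_+^{1/2}+o(1)$. The same statements hold for $\AL$ with $\mu$ replaced by zero.
\end{lemma}

\begin{proof}
Let $t=(1+\delta)\sqrt{2L}$ and $m=M-k+1$. Let $\mathcal H$ be the event that $\G$ holds and fewer than $m$ inactive inputs have $U_l^2+T_l^2>t^2$. Condition on the variables that determine $\G$. On $\G$ the inactive statistics are then independent, and by Lemma \ref{l6}(a) each exceeds $t^2$ with probability $o(e^{-L})=o(m/p)$. The probability that $m$ of them do so is at most $\binom pm\{o(m/p)\}^m=\{o(1)\}^m$. This gives the bounds on $P(\mathcal H^c)$.

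On $\mathcal H$, an active input $j$ can be missed only if $j\notin\Sel$ and $U_j^2+T_j^2\leqslant t^2$. Pass to $P^*$ by Lemma \ref{l7}(a). By Lemma \ref{l7}(b), up to probability $O(p^{-2})$ this event implies
\[
\|(U^0,T^0)\|\geqslant\{1-o(1)\}\Big(\sqrt{u^{*2}+\mu^2}-(1+2\delta)\sqrt{2L}\Big)_+ .
\]
It also implies the $\mathcal F$-measurable hypotheses of Lemma \ref{l6}(a). Apply that lemma given $\mathcal F$, with $\delta/2$ in place of $\delta$. Deviations beyond $\log p$ have probability $O(p^{-2})$. Now integrate over $u^*$, whose density is at most $(2\pi s)^{-1/2}$, and sum over $j$. This proves \eqref{upper}.

The region where $\sqrt{u^2+\mu^2}>(1+3\delta)\sqrt{2L}$ contributes $o(1)$ to the integral, and $\psi\leqslant1$ on the rest. For $\AL$, omit $T_j$ and $T^0$ throughout.
\end{proof}

\subsection{Proofs of theorems}

\begin{proof}[Proof of Theorem \ref{t1}]
(a) Since $k^{1/4}=o(R_n)$, Lemma \ref{l8} with $\delta\downarrow0$ gives $\Miss(\AL)\leqslant\{1+o(1)\}R_n$.

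For the reverse inequality put $t=(1-\delta)\sqrt{2L}$. On $\G$, the number of inactive inputs with $U_l>t$ is conditionally binomial. By Lemma \ref{l6}(b), its mean is at least $(M-k+1)e^{cL}\gg M$. So it exceeds $M$ except with probability at most $e^{-k}$, and then every $j\notin\Sel$ with $|U_j|\leqslant t$ is missed.

Fix $j\in\A$, and condition under $P^*$ on a value of $u^*$ with $|u^*|\leqslant(1-\delta)t$. The statistic $n_0\tilde\beta_j$ is a sum of three terms. The term from $\xi$ has second moment $O(n_0)$, the term from $\gamma$ has second moment $O(n_0/k)$, and the term from $\beta^*$ is at most $3n_0|\beta^*|=o(\sqrt{n_0\log p})$ in absolute value. Since $\|\tilde y\|^2\asymp n_0$ on $\G$, the event $\G\cap\{j\in\Sel\}$ has conditional probability $o(1)$. Also $U^0$ has second moment at most one given $\mathcal F$. Lemma \ref{l7} now gives
\[
P(\G,\ j\notin\Sel,\ |U_j|\leqslant t)\geqslant\{1-o(1)\}P^*\{|u^*|\leqslant(1-\delta)t\}-O(k^{-3/4}).
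\]
Because $L/s\to0$, the right side is $\{(1-\delta)^2-o(1)\}R_n/k$. Sum over $j$ and let $\delta\downarrow0$.

(b) By Bessel's inequality, the common variance of the independent coefficients \eqref{bla} is at most $\varphi(0)/k$. Let $j$ minimize $|\beta_j|$ over $\A$. Then $\beta_j=O_P(k^{-3/2})$, so $\sqrt n\beta_j=o_P(\sqrt{\log p})$.

As in Lemma \ref{l5}, $\Sel\subset\A$ w.o.p. Split the runs of each step into blocks of size $\lceil k\log p\rceil$, ignoring the remainder. The proof of \eqref{rss} applies to the least squares fit within each block, and there are fewer than $p$ blocks. Both $\tilde y$ and $r$ are residuals from affine functions of the active inputs. Hence $\|\tilde y\|^2\geqslant cn_0$ and $\|r\|^2\geqslant cn$ with probability tending to one. Markov's inequality and (F2) show that $\int f^2$, $\bar y$, and $\|\tilde\beta_{\A}\|$ are $O_P(1)$. As before, $\|r\|_\infty\lesssim1$ with probability tending to one.

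Given $f$, the index $j$ is fixed and the runs are independent. Chebyshev's inequality gives $n_0\tilde\beta_j=n_0\beta_j+O_P(\sqrt{n_0})$, so $P(j\in\Sel)\to0$. Given also Step 1, with $j\notin\Sel$, the products $z_{ij}r_i$ are independent with mean $\beta_j$ and variance $O_P(1)$. Hence $U_j=o_P(\sqrt L)$. By Lemma \ref{l6}(b), with probability tending to one at least $M-k+1$ inactive inputs have $U_l>\sqrt L$. These all rank above $j$, so $\AL$ cannot contain $\A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $j$ be uniform in $\A$ and put $\ell=s^{-1/2}e^L$. Since $M\geqslant2k$, Lemma \ref{l4} gives
\[
\Miss(\hA)/k=P(j\notin\hA)\geqslant P(\Lambda_j\leqslant\ell)-4s^{-1/2}.
\]
Fix $\delta>0$ and suppose that $j$ is good. Condition on a value of $e_j\T\zeta$ with $s(e_j\T\zeta)^2\leqslant2(1-\delta)L-\mu^2$. Such a value is bounded, so $\zeta\T Q_j\zeta-\tr Q_j$ has conditional second moment $O(\|Q_j\|_F^2)=O(L)$. It is therefore at most $\sigma^2\delta L$ with conditional probability $1-o(1)$. In that case \eqref{lr} implies $\Lambda_j\leqslant\ell$. Since $L/s\to0$,
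\[
P(\Lambda_j\leqslant\ell)\geqslant\{1-o(1)\}\frac{2\{2(1-\delta)L-\mu^2\}_+^{1/2}}{\sqrt{2\pi s}}-O(p^{-2}).
\]
Now use $s^{-1/2}=o(R_n/k)$ and let $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
The lower bound is Theorem \ref{t2}. The upper bound follows from Lemma \ref{l8} on letting $\delta\downarrow0$, because $kP(\mathcal H^c)=O(k^{1/4})=o(R_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Put $x_0=\{(3/2)\log k\}^{1/2}$, so that $\mu=(n/n_2)(\sqrt{2L}+x_0)$.

(a) For a small $\delta>0$ define
\[
x=\min\big[\mu,\ \{(3/2-6\delta)\log k\}^{1/2}\big],\qquad d=\lceil\sqrt s\,e^{x^2/2}k^\delta\rceil .
\]
Then $d\leqslant k^{1-\delta}$ for large $k$. If $\delta$ is small enough, $0\leqslant\mu-x\leqslant(1-\varepsilon)\sqrt{2L}$. Let $J$ be a uniformly chosen $d$-subset of $\A$. We claim that, with probability tending to one,
\begin{equation}\label{weak}
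\min_{j\in J}\log\Lambda_j\leqslant\log\ell:=-\tfrac12\log s+\tfrac12\mu^2-\mu x+\delta L .
\end{equation}
Given the claim, Lemma \ref{l4} and a union bound over $J$ yield
\[
P(\A\subset\hA)\leqslant o(1)+2d\ell e^{-L}\leqslant o(1)+4\exp\big\{\tfrac12(\mu-x)^2+\delta\log k+\delta L-L\big\}.
\]
This tends to zero for small $\delta$, because $\log k\leqslant L/c_0$.

To prove the claim, note that with probability tending to one at least half of $J$ is good. Condition on such $\A$ and $J$, and let $J_0$ be the set of good $j\in J$ with $|e_j\T\zeta|\leqslant s^{-1/2}$. Each of these events has probability $\{1+o(1)\}\{2/(\pi s)\}^{1/2}$, so $E|J_0|\geqslant ck^\delta e^{x^2/2}$. For a pair with $|e_j\T e_{j'}|\leqslant\delta'$, the joint probability is at most $(1-\delta'^2)^{-1/2}\,2/(\pi s)$. By Lemma \ref{l3}(b), the other pairs contribute $\lesssim E|J_0|$ to $E|J_0|^2$. As $\delta'>0$ is arbitrary, $\operatorname{Var}|J_0|=o\{(E|J_0|)^2\}$. Thus, with probability tending to one,
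\begin{equation}\label{many}
|J_0|\geqslant ck^\delta e^{x^2/2}.
\end{equation}

Let $\Pi$ project onto the orthogonal complement of the $e_j$ for good $j\in J$. Lemma \ref{l3}(a) gives $\|Q_j-\Pi Q_j\Pi\|_F\lesssim k^{-c}$. By (F1) we may replace $Q_j$ by $\Pi Q_j\Pi$ in \eqref{lr}, for all these $j$ at once. The new quadratic forms are independent of $J_0$. Condition on $J_0$ satisfying \eqref{many}. For $j\in J_0$ the second term of \eqref{lr} is bounded. If $\mu\leqslant1$, the quadratic term of any one $j\in J_0$ has bounded variance, and \eqref{weak} follows.

If $\mu>1$, put
\[
B_j=\frac{\Pi Q_j\Pi}{\sqrt2\,\|\Pi Q_j\Pi\|_F},\qquad Y_j=\zeta\T B_j\zeta-\tr B_j .
\]
The quadratic term of \eqref{lr} is then $\{1+o(1)\}\mu Y_j$. By Lemma \ref{l3}(a), $\|B_j\|\lesssim k^{-c}$ and $\tr(B_jB_{j'})\lesssim k^{-c}$ for $j\neq j'$. Hence, with $B=u_1B_j+u_2B_{j'}$ and $\|u\|\leqslant\log p$,
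\[
\log Ee^{u_1Y_j+u_2Y_{j'}}=-\tfrac12\log\det(I-2B)-\tr B=\|u\|^2/2+o(1).
\]
Let $W_j=e^{-xY_j-x^2/2}\,1\{|Y_j+x|<1\}$. By (F4), $EW_j\to\kappa$ and $EW_jW_{j'}\to\kappa^2$, uniformly in $j\neq j'$. By \eqref{many}, $W_j\leqslant e^{x^2/2+x}=o(|J_0|)$. So the average of $W_j$ over $J_0$ tends to $\kappa$ in mean square. With probability tending to one, some $j\in J_0$ therefore has $Y_j<1-x$. For this $j$, \eqref{lr} gives \eqref{weak}.

(b) Take $\delta\leqslant\varepsilon/4$ in Lemma \ref{l8}. Then $\mu-(1+2\delta)\sqrt{2L}\geqslant(1+\varepsilon)x_0$. Since $\sqrt{u^2+\mu^2}\geqslant\mu+(|u|-\mu)_+$, the integral in \eqref{upper} is at most
\[
C(1+\mu)\exp\{-(1-\delta)(1+\varepsilon)^2x_0^2/2\}\leqslant k^{-3/4-c}.
\]
Also $s\geqslant ck^{1/2}$, so the right side of \eqref{upper} tends to zero. Together with $P(\mathcal H^c)\to0$, this proves (b).
\end{proof}

\section*{References}
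\begin{description}\small
\item Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. (2018), ``Variable Selection with Hamming Loss,'' \textit{The Annals of Statistics}, 46, 1837--1875.
\item Cai, J. (2026), ``Sparsity by Default: The Theory and Practice of ARD in Gaussian Process Regression for Variable Selection,'' arXiv:2609.33550.
\item Chen, B., Castro, R., and Krause, A. (2012), ``Joint Optimization and Variable Selection of High-Dimensional Gaussian Processes,'' arXiv:1206.6396.
\item Comminges, L., and Dalalyan, A. S. (2012), ``Tight Conditions for Consistency of Variable Selection in the Context of High Dimensionality,'' \textit{The Annals of Statistics}, 40, 2667--2696.
\item Crawford, L., Zeng, P., Mukherjee, S., and Zhou, X. (2017), ``Detecting Epistasis with the Marginal Epistasis Test in Genetic Mapping Studies of Quantitative Traits,'' \textit{PLoS Genetics}, 13, e1006869.
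\item El Karoui, N. (2010), ``The Spectrum of Kernel Random Matrices,'' \textit{The Annals of Statistics}, 38, 1--50.
\item Fan, J., and Lv, J. (2008), ``Sure Independence Screening for Ultrahigh Dimensional Feature Space,'' \textit{Journal of the Royal Statistical Society, Series B}, 70, 849--911.
\item Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. (2021), ``Linearized Two-Layers Neural Networks in High Dimension,'' \textit{The Annals of Statistics}, 49, 1029--1054.
\item Gnewuch, M., and Hebbinghaus, N. (2021), ``Discrepancy Bounds for a Class of Negatively Dependent Random Points Including Latin Hypercube Samples,'' \textit{The Annals of Applied Probability}, 31, 1944--1965.
\item Hellsten, E. O., Hvarfner, C., Papenmeier, L., and Nardi, L. (2023), ``High-Dimensional Bayesian Optimization with Group Testing,'' arXiv:2310.03515.
\item Hoeffding, W. (1963), ``Probability Inequalities for Sums of Bounded Random Variables,'' \textit{Journal of the American Statistical Association}, 58, 13--30.
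\item Jiang, S., and Tokdar, S. T. (2021), ``Variable Selection Consistency of Gaussian Process Regression,'' \textit{The Annals of Statistics}, 49, 2491--2505.
\item Kiefer, J., and Wolfowitz, J. (1958), ``On the Deviations of the Empiric Distribution Function of Vector Chance Variables,'' \textit{Transactions of the American Mathematical Society}, 87, 173--186.
\item Li, C., Chen, D., and Xiong, S. (2020), ``Linear Screening for High-Dimensional Computer Experiments,'' arXiv:2006.07640.
\item Linkletter, C., Bingham, D., Hengartner, N., Higdon, D., and Ye, K. Q. (2006), ``Variable Selection for Gaussian Process Models in Computer Experiments,'' \textit{Technometrics}, 48, 478--490.
\item Loeppky, J. L., Sacks, J., and Welch, W. J. (2009), ``Choosing the Sample Size of a Computer Experiment: A Practical Guide,'' \textit{Technometrics}, 51, 366--376.
\item Maity, A., and Lin, X. (2011), ``Powerful Tests for Detecting a Gene Effect in the Presence of Possible Gene--Gene Interactions Using Garrote Kernel Machines,'' \textit{Biometrics}, 67, 1271--1284.
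\item Rudelson, M., and Vershynin, R. (2013), ``Hanson--Wright Inequality and Sub-Gaussian Concentration,'' \textit{Electronic Communications in Probability}, 18, no.\ 82.
\item Sacks, J., Welch, W. J., Mitchell, T. J., and Wynn, H. P. (1989), ``Design and Analysis of Computer Experiments,'' \textit{Statistical Science}, 4, 409--423.
\item Schoenberg, I. J. (1938), ``Metric Spaces and Completely Monotone Functions,'' \textit{Annals of Mathematics}, 39, 811--841.
\item Vershynin, R. (2012), ``Introduction to the Non-Asymptotic Analysis of Random Matrices,'' in \textit{Compressed Sensing: Theory and Applications}, Cambridge University Press, 210--268.
\item Wainwright, M. J. (2009), ``Information-Theoretic Limits on Sparsity Recovery in the High-Dimensional and Noisy Setting,'' \textit{IEEE Transactions on Information Theory}, 55, 5728--5741.
\item Watson, G. S. (1961), ``A Study of the Group Screening Method,'' \textit{Technometrics}, 3, 371--388.
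\item Welch, W. J., Buck, R. J., Sacks, J., Wynn, H. P., Mitchell, T. J., and Morris, M. D. (1992), ``Screening, Predicting, and Computer Experiments,'' \textit{Technometrics}, 34, 15--25.
\item Xiong, S. (2014), ``Better Subset Regression,'' \textit{Biometrika}, 101, 71--84.
\end{description}
\end{document}
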